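# Constant-Complexity Learning for Dynamic Spectrum Access and the Optimal Tradeoff between Complexity and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A cognitive radio network must assign $N$ users to $K$ channels of unknown quality, and it has little time per slot to do so. The linear-complexity learning algorithms of Kang have logarithmic regret, with a coefficient that is exponential in $N$. We show that constant complexity suffices, and we determine how the best coefficient depends on the complexity. For every $b\in\{1,\dots,N\}$, we give a policy that performs $O(b)$ operations in each slot and has regret
$$O\Big(\Big(NK+\frac{N^2\log N}{b}\Big)\frac{\log T}{\Delta}\Big)$$
plus a term independent of the horizon $T$. Here $\Delta>0$ is the gap between the two best assignments. We prove that the coefficient is optimal up to an absolute constant for every $b$. Thus $\Theta(1+(N/K)\log N)$ operations per slot are necessary and sufficient to reach the regret order of a policy with unlimited computation.

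## I Introduction

Dynamic spectrum access lets secondary users transmit on channels that their owners leave idle. The quality of a channel is random, differs between users, and can be learned only by using it. Since two users cannot share a channel, a schedule is a matching of $N$ users to $K\ge N$ channels. Gai, Krishnamachari and Jain [2] formulated this task as a combinatorial multi-armed bandit problem. Performance is measured by regret, the reward lost against the best fixed matching.

Kang [1] asked how little computation logarithmic regret requires. Let $\mathcal M$ be the set of matchings, so that $|\mathcal M|=K!/(K-N)!$. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest gaps of a non-optimal matching. Theorem 1 of [1] has complexity $O(N)$ per slot, and its coefficient of $\log T$ has order $|\mathcal M|^2N^3\Delta_{\max}/\Delta^2$. Theorem 2 of [1] treats the algorithm GYRO, of stated complexity $O(K)$. Its coefficient has order $|\mathcal M|\,N!\,N^3\Delta_{\max}/\Delta_{\min}^2$, where $\Delta_{\min}\le\Delta$.

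Smaller coefficients are known at higher complexity. The authors of [3] obtain $O(N^2K/\Delta)$ by finding a maximum weighted matching in every slot. For independent rewards, the approach of [4, 5] gives $O(NK\log^2N/\Delta)$, and [6] implements it in polynomial time. In parametric models, [7, 8] attain or approximate the best coefficient of each individual instance by solving large optimization problems.

Other work reduces the computation. The policies of [9, 10] call the matching solver rarely. For matroids, [11] achieves time sublinear in the number of arms, and [12] needs only finitely many structural queries. All these policies process every reward of an exploring action, which in our problem takes $\Omega(N)$ operations. Slowing them down to one reward per slot multiplies their regret guarantees by $N$.

In this paper, we go below linear complexity while also reducing the regret. We make three contributions.

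- We give a policy with **constant** worst-case complexity per slot and coefficient $O((NK+N^2\log N)/\Delta)$. It allows arbitrary dependence between the rewards of a slot. It improves both the complexity and the coefficients quoted above from [1, 3–6].
- For independent channels and complexity $O(b)$, we obtain the coefficient $O((NK+N^2\log N/b)/\Delta)$. The remaining term is $N^2K/(b\Delta)$, up to logarithmic factors and $K^{o(1)}$.
- We prove a matching lower bound on the coefficient for every $b$. We also show that a transient regret of order $N^2K/(b\Delta)$ is unavoidable.

Like the bounds of [1], ours require a unique optimal matching. Optimality refers to the worst instance with a given $\Delta$; we do not claim the instance-specific constants of [7, 8]. Our policy finds a candidate at low confidence and then verifies it at high confidence, a principle used in [13].

Section II specifies the model. Section III proves a structural property of matchings and uses it to find a candidate. Section IV develops the verification step and the main theorem. Section V proves the lower bounds, and Section VI concludes.

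## II System Model

Let $K\ge\max\{N,2\}$, and let $E$ be the set of user-channel pairs. The reward matrices $X(t)\in[0,1]^E$ are i.i.d. over slots, with unknown mean $\mu$. Different channels are independent, as in the network model of [1]. We never use this last assumption when $b=1$.

We identify a matching $a\in\mathcal M$ with its set of $N$ pairs and with its indicator vector, and write $a_i$ for the channel of user $i$. For $\theta\in[0,1]^E$, define the gap
$$D_\theta(a)=\max_{a'\in\mathcal M}\theta\cdot a'-\theta\cdot a .$$
Let $\Delta_\theta$ be the difference between the values of the two best matchings. We abbreviate $D=D_\mu$ and $\Delta=\Delta_\mu$. We assume $\Delta>0$ and denote the optimal matching by $a^*$. If $x(t)\in\mathcal M$ is the schedule in slot $t$, the expected regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^TD(x(t)).$$

Any pair can be inserted into a matching by moving at most two users, so $\Delta_\theta\le2$. We call $\theta$ *accurate* if
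$$|D_\theta(a)-D(a)|\le D_\theta(a)/3\qquad\text{for all }a\in\mathcal M. \tag{1}$$
An accurate $\theta$ has the unique maximizer $a^*$ and satisfies $\Delta_\theta\ge3\Delta/4$.

**Complexity.** As in [1], a central agent makes the decisions and real arithmetic has unit cost. Reading one reward, sending one channel number, and broadcasting one bit each count as an operation. For $1\le b\le N$, a *$b$-policy* reads at most $b$ rewards of scheduled pairs in each slot. In particular, every policy limited to $b$ operations per slot is a $b$-policy.

Our users do no computation. Each holds two channel registers, and a broadcast bit selects the active one. Initially user $i$ uses channel $i$. The agent runs a sequential program, executing $\Theta(b)$ operations per slot and resuming in the next slot. The complexity is therefore $O(b)$ in every slot, and the delay caused by computation is paid for in regret.

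While the agent computes, a *resting matching* stays scheduled. To change schedules, the agent writes a complete matching into the inactive registers and flips the bit, so no collision occurs.

A *visit* $(a,S)$, where $S\subseteq a$, switches to $a$, reads each pair of $S$ once, and switches back. It takes $O(N/b)$ slots, of which $\lceil|S|/b\rceil$ schedule $a$. If a list of visits is fixed before it is executed, its readings are mutually independent given the past. If a list is interrupted, we complete it with fresh samples for the purpose of the analysis.

We use Hoeffding's inequality, the Hungarian algorithm, and two further results.

- **(T1)** [14, Theorem 1.1] On a graph with $m$ arcs, integer capacities and demands bounded by $U$, and integer costs bounded by $W$ in absolute value, an exact minimum-cost flow can be found deterministically in time $m^{1+o(1)}\log U\log W$.
- **(T2)** [15] A bipartite multigraph with $m$ edges and maximum degree $n$ can be properly edge-colored with $n$ colors in time $O(m\log 2n)$.

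Logarithms are natural, and constants in $O(\cdot)$ are absolute. We fix any $\eta\in(0,1]$ and write $C_\eta$ for constants depending only on $\eta$. The algorithms do not depend on $\eta$.

## III Search Algorithm

We first show that the gaps of all matchings can be shared among the pairs so that few pairs receive a small share. We then use this property to find an accurate estimate at small regret.

### 3.1 Exchange graph

Fix $\theta$ and a maximizer $\hat a$. The *exchange graph* has a node for each user, and an extra node $0$ if $K>N$. A pair $e=(i,k)\notin\hat a$ is an arc from $i$ to the user holding $k$ in $\hat a$, or to $0$ if $k$ is idle. Its cost is $c_e=\theta_{i,\hat a_i}-\theta_e$. If $K>N$, we add an auxiliary arc of cost zero from $0$ to each user. The graph is strongly connected and has two standard properties.

- **(G1)** Moving the users along a simple cycle $Z$ gives a matching $a\ne\hat a$. The set $a\setminus\hat a$ consists of the non-auxiliary arcs of $Z$, and $D_\theta(a)=c(Z)$.
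- **(G2)** For every $a\neq\hat a$, there are simple cycles whose non-auxiliary arcs partition $a\setminus\hat a$ and whose costs sum to $D_\theta(a)$.

For (G2), the arcs of $a\setminus\hat a$ form cycles and paths ending at $0$, and an auxiliary arc closes each path. It follows that $\Delta_\theta$ is the minimum cycle cost. The Floyd–Warshall algorithm computes it in time $O(N^3+NK)$.

Let
$$h=2NK+4N^2\log(2N).$$

**Lemma 1** *If $\Delta_\theta>0$, one can compute in polynomial time nonnegative arc weights $w$, positive on all pairs outside $\hat a$, such that $w(Z)=c(Z)$ for every cycle and*
$$\sum_{e\in a\setminus\hat a}w_e\le D_\theta(a)\quad(a\in\mathcal M),\qquad \sum_{e\in E\setminus\hat a}\frac1{w_e}\le\frac h{\Delta_\theta}. \tag{2}$$

Averaging shortest-path potentials to obtain positive slacks is known [16]. Dual prices with a uniform slack were used for learning matchings in [17]. Uniform weights $\Delta_\theta/N$ would give only $N^2K/\Delta_\theta$ in (2). The gain comes from combining forward and backward potentials.

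**Proof:** Let $d$ be the shortest-path distance. For a node $s$ and an arc $e$ from $u$ to $v$, put
$$F_s(e)=c_e+d(s,u)-d(s,v),\qquad B_s(e)=c_e+d(v,s)-d(u,s).$$
Both are nonnegative by the triangle inequality, and both sum to $c(Z)$ around any cycle $Z$. Let $o=0$ if $K>N$ and $o=1$ otherwise. Define the convex combination
$$w=\frac12F_o+\frac1{4N}\sum_{s=1}^N(F_s+B_s).$$
Then $w(Z)=c(Z)$, and (G2) gives the first inequality in (2).

An arc $e$ from $u$ to $0$ has $F_0(e)=c_e+d(0,u)\ge\Delta_\theta$. These arcs contribute at most $2NK/\Delta_\theta$ to the sum of reciprocals.

Now fix a user $u$, and let $e_v$ be the arc from $u$ to another user $v$. For users $s,v\ne u$, the inequality $d(u,v)\le c_{e_v}$ gives
$$F_s(e_v)+B_v(e_s)=c_{e_v}-d(u,v)+c_{e_s}+d(s,u)\ge\Delta_\theta .$$
Sum this over all $(s,v)\in J\times J$, where $J$ is any set of users other than $u$. We obtain
$$4N\sum_{v\in J}w_{e_v}\ge|J|^2\Delta_\theta .$$
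Taking the $j$ smallest weights shows that the $j$-th smallest is at least $j\Delta_\theta/(4N)$. Hence
$$\sum_{v\neq u}\frac1{w_{e_v}}\le\frac{4N}{\Delta_\theta}\sum_{j=1}^{N-1}\frac1j\le\frac{4N\log(2N)}{\Delta_\theta}.$$
Summing over $u$ completes the proof. ■

### 3.2 Search algorithm

The search has a confidence parameter $L\ge2$ and runs in phases $n=1,2,4,\dots$. Let $\rho(s)$ be the smallest number of the form $2^j$, $j\in\mathbb Z$, that is at least $\sqrt{L/s}$. Let
$$\bar\varepsilon_n=256N\sqrt{KL/n}.$$

**Algorithm 1** Search$(L)$.

Set $\theta=0$. For $n=1,2,4,\dots$:

1. Compute a maximizer $\hat a$ of $\theta$ and make it the resting matching.
2. If $\bar\varepsilon_n\le2$, compute $\Delta_\theta$, and return $\theta$ if $\Delta_\theta\ge\bar\varepsilon_n$.
3. Among nonnegative integer matrices $z$ with user sums $n$ and channel sums at most $n$, maximize
$$\sum_{e\in E}\sum_{s=1}^{z_e}\big(\theta_e+16\rho(s)\big).$$
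4. Split $z$ into matchings $a^1,\dots,a^n$, and make the visits $(a^j,a^j)$.
5. Set $\theta_e$ to the average of its $z_e$ new readings, rounded down to a multiple of $1/(2n)$. Set $\theta_e=0$ if $z_e=0$.

Step 3 is a minimum-cost flow problem because $\rho$ is nonincreasing. Each pair becomes $O(\log 2n)$ parallel arcs, one for each value of $\rho$ on $\{1,\dots,n\}$. The capacity of an arc is the number of times its value occurs, and its cost is the integer $-n(\theta_e+16\rho)$. We use (T1) for steps 1 and 3.

Step 4 uses (T2). Every user has degree $n$, so every color class is a matching in $\mathcal M$.

### 3.3 Performance evaluation

**Proposition 1** *Let $\tau\ge K$ and $L=64\log\tau$. Run Search$(L)$ for at most $\tau$ slots. Given any past, the following hold with probability at least $1-\tau^{-9}$.*

*(a) Any returned estimate is accurate.*

*(b) The call lasts at most $(KL/\Delta)^{O(1)}$ slots.*

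*(c) The sum of the gaps of its schedules is at most $C_\eta N^2K^{1+\eta}L^5/(b\Delta)$.*

The bonus in step 3 is a discrete form of square-root regularization, and we bound it by the regret itself, as in [18]. We then show by induction over phases, in the manner of [19], that each gap is estimated with small relative error.

Extend $D$ affinely to the convex hull of $\mathcal M$. For $y$ in this hull, let $\sigma(y)=\sum_{e\notin a^*}\sqrt{y_e}$. For a matching, $\sigma(a)=|a\setminus a^*|=|a^*\setminus a|$. The Cauchy–Schwarz inequality and Lemma 1 applied to $\mu$ give
$$\sigma(y)\le N\sqrt K,\qquad \sigma(y)\le\sqrt{hD(y)/\Delta}.$$
Put $\gamma_n=\sqrt{L/n}$ and $\varepsilon_n=\min\{\bar\varepsilon_n,\ 2^{14}Lh/(n\Delta)\}$. Using $2\sqrt{uv}\le u+v$, we get
$$256\gamma_n\sigma(y)\le D(y)+\varepsilon_n,\qquad \varepsilon_n\le2\varepsilon_{2n}. \tag{3}$$

Call a phase *good* if its new estimates satisfy $|\theta_e-\mu_e|\le\rho(z_e+1)$ for all $e$.

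**Lemma 2** *If all phases before phase $n$ are good, the estimate entering phase $n$ satisfies*
$$|(\theta-\mu)\cdot(a-a^*)|\le\frac{D(a)+\varepsilon_n}8\qquad(a\in\mathcal M). \tag{4}$$
*Moreover, the matrix chosen in that phase satisfies $D(z/n)\le\varepsilon_n/3$.*

**Proof:** For $n=1$, the left side of (4) is at most $\sigma(a)$, so (3) proves (4).

Suppose that (4) holds for $n$. It extends to the convex hull by the triangle inequality. Write $y=z/n$, $r_e=\rho(z_e+1)$, $\gamma=\gamma_n$ and $\varepsilon=\varepsilon_n$.

Replacing $a^j$ by any matching $a$ keeps $z$ feasible in step 3. By optimality,
$$\sum_{e\in a\setminus a^j}(\theta_e+16r_e)\le\sum_{e\in a^j\setminus a}\big(\theta_e+16\rho(z_e)\big).$$
Average over $j$ and use $y_e\rho(z_e)\le2\gamma\sqrt{y_e}$ for $z_e\geq1$. This gives
$$16\sum_{e\in a}r_e(1-y_e)\le\theta\cdot(y-a)+32\gamma\sum_{e\notin a}\sqrt{y_e}. \tag{5}$$

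Let $Q$ be the right side of (5) for $a=a^*$. By (3), (4) and (5),
$$0\le Q\le-D(y)+\tfrac14\big(D(y)+\varepsilon\big).$$
Thus $D(y)\le\varepsilon/3$ and $Q\le\varepsilon/4$.

For general $a$, we have $\sum_{e\notin a}\sqrt{y_e}\le\sigma(y)+\sigma(a)$. The right side of (5) is therefore at most
$$Q+\theta\cdot(a^*-a)+32\gamma\sigma(a)\le\tfrac14\varepsilon+D(a)+\tfrac14\big(D(a)+\varepsilon\big).$$
Also $r_ey_e\le2\gamma$, so
$$16\sum_{e\in a\triangle a^*}r_ey_e\le64\gamma\sigma(a)\le\tfrac14\big(D(a)+\varepsilon\big).$$
Adding this inequality to (5) for $a$ and to (5) for $a^*$ yields
$$16\sum_{e\in a\triangle a^*}r_e\le\tfrac32D(a)+\varepsilon\le2\big(D(a)+\varepsilon_{2n}\big).$$
If phase $n$ is good, this proves (4) for $2n$. ■

**Proof of Proposition 1:** A completed phase $n$ lasts at least $n$ slots. Every phase that begins therefore has $n\le2\tau$, and at most $2+\log_2\tau$ phases begin.

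If $z_e=0$, the error is at most $1\le\rho(1)$. Otherwise $r_e\ge\sqrt{L/(2z_e)}$, and the rounding error is at most $r_e/2$. By Hoeffding's inequality, the sampling error exceeds $r_e/2$ with probability at most $2e^{-L/4}=2\tau^{-16}$. A union bound over at most $2\tau$ phases and $\tau^2$ pairs shows that all phases are good with probability at least $1-\tau^{-9}$. Assume this event.

(a) By (4), the maximizer in step 1 satisfies
$$0\le\theta\cdot(\hat a-a^*)\le\big(\varepsilon_n-7D(\hat a)\big)/8. \tag{6}$$
If the search returns, then $\Delta_\theta\ge\bar\varepsilon_n\ge\varepsilon_n$, and (6) forces $\hat a=a^*$. For $a\ne a^*$, (4) now gives
$$|D_\theta(a)-D(a)|\le\big(D(a)+D_\theta(a)\big)/8.$$
Hence $D(a)/D_\theta(a)\in[7/9,9/7]$, which implies (1).

(b) Once $\bar\varepsilon_n\le\Delta/2$, (4) gives $\theta\cdot(a^*-a)\ge(7\Delta-\bar\varepsilon_n)/8\ge\bar\varepsilon_n$ for all $a\neq a^*$. The search therefore returns by a phase $n=O(N^2KL/\Delta^2)$. Each phase takes time polynomial in $n$, $K$ and $L$.

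(c) There are $O(L)$ phases, and $\log 2n$ and $\log K$ are $O(L)$. We divide the slots of a phase into three groups.

- Steps 1 and 3 and the handling of tables of size $NK$ take at most $C_\eta NK^{1+\eta}L^4$ operations, by (T1). At a gap of at most $N$ per slot, they cost $C_\eta N^2K^{1+\eta}L^4/b$.
- The remaining computation takes $O(nNL)$ operations. This includes step 2, since $\bar\varepsilon_n\le2$ implies $n\ge N^2K$. By (6), the resting gap is at most $\varepsilon_n/7$, so the cost is $O(NLn\varepsilon_n/b)$.
- The visited matchings cost $\lceil N/b\rceil nD(z/n)=O(Nn\varepsilon_n/b)$, by Lemma 2.

Finally, $n\varepsilon_n=O(Lh/\Delta)$, $h=O(NKL)$ and $\Delta\le2$. Summing over the phases proves (c). ■

## IV Search-and-Verify Algorithm

The search pays a factor $N/b$ for reading whole matchings. We now remove this factor from the coefficient of $\log T$ by choosing which rewards to read.

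### 4.1 Lists of visits

Fix $\theta$ with maximizer $\hat a$ and $\delta=\Delta_\theta>0$. Let $w$ be given by Lemma 1. The *cost* of a visit $(a,S)$ is $\lceil|S|/b\rceil D_\theta(a)$. For a list of visits, $m_e$ denotes the number of readings of $e$.

For $e\notin\hat a$, let $a^e$ be a best matching containing $e$, and put $g_e=D_\theta(a^e)\in[\delta,2]$. We call $(a^e,\{e\})$ the *single visit* for $e$.

We need two lists. The first handles the exponential number of matchings, and its size will not depend on the confidence level. Its analysis uses the reverse amortization argument of [20].

**Lemma 3** *For $\lambda\ge1$, one can compute, in time polynomial in $K\lambda/\delta$, a list of cost at most $2NK+4\lceil N/b\rceil\lambda h/\delta$ such that*
$$\sum_{e\in a\setminus\hat a}\sqrt{\lambda/m_e}\le D_\theta(a)\qquad(a\in\mathcal M). \tag{7}$$

**Proof:** Start with one single visit for each pair outside $\hat a$. While some $a$ violates (7), append $(a,a\setminus\hat a)$. Finding a violation is a maximum weighted matching problem. When $a$ is appended, the violation and (2) give
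$$D_\theta(a)=2D_\theta(a)-D_\theta(a)\le\sum_{e\in a\setminus\hat a}\Big(2\sqrt{\lambda/m_e}-w_e\Big).$$
A pair appended $p$ times contributes at most $4\sqrt{\lambda p}-pw_e\le4\lambda/w_e$ to the sum of these right sides. The appended gaps thus total at most $4\lambda h/\delta$. Each is at least $\delta$, so there are at most $4\lambda h/\delta^2$ iterations. ■

The second list controls the variance, and its size will grow with the confidence level. We construct it by an iteration in the style of Wynn's method for optimal design [21]. Let
$$\beta=\min\{b,\lceil\log 2N\rceil\}.$$

**Lemma 4** *For $\Lambda\ge1$, one can compute, in time polynomial in $K\Lambda/\delta$, a list of cost at most $32\Lambda(NK+h/\beta)/\delta+O(NK\log^2K)$ such that*
$$\sum_{e\in a\setminus\hat a}\frac1{m_e}\le\frac{D_\theta(a)^2}{\Lambda}\qquad(a\in\mathcal M). \tag{8}$$

**Proof:** For pairs outside $\hat a$, put
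$$\alpha_e=\frac1\delta+\frac1{\beta w_e},\qquad A=\sum_e\alpha_e\le\frac{NK+h/\beta}{\delta}.$$
We maintain real weights $q(a,S)\ge0$ on visits with $S\subseteq a\setminus\hat a$ and $1\le|S|\le\beta$. Let $\nu_e$ be the total weight of the visits that read $e$, and let $\Gamma=\sum q(a,S)D_\theta(a)$. Consider the potential
$$\Psi=\sum_e\alpha_e\log(g_e\nu_e/\Gamma).$$
It is unchanged when $q$ is rescaled. It is at most zero, because $g_e\nu_e\le\Gamma$.

Initially, give weight $\alpha_e/g_e$ to the single visit for $e$. Then $\Gamma=A$ and $\Psi=\sum_e\alpha_e\log(\alpha_e/A)\ge-A\log(NK)$.

*Improvement step.* Suppose that $\Gamma=A$ and that a matching $a$ satisfies
$$\sum_{e\in a\setminus\hat a}1/\nu_e>8D_\theta(a)^2. \tag{9}$$
Let $u_e=\alpha_e/\nu_e$. Let $S$ consist of the $\beta$ pairs of $a\setminus\hat a$ with the largest $u_e$, or all of them if there are fewer. Put $U=\sum_{e\in S}u_e$.

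A pair of $S$ has $1/\nu_e=u_e/\alpha_e\le\delta u_e$. Any other pair of $a\setminus\hat a$ has $u_e\le U/\beta$, and hence $1/\nu_e\le Uw_e$. By (2) and (9),
$$8D_\theta(a)^2<U\big(\delta+D_\theta(a)\big)\le2UD_\theta(a).$$
Thus $D_\theta(a)<U/4$.

Add weight $\zeta=1/(\delta U)$ to $(a,S)$. For $e\in S$ we have $\zeta/\nu_e\le1$. We use $\log(1+v)\ge v/2$ on $[0,1]$ and $\log(1+v)\le v$ for $v\geq0$. The potential increases by
$$\sum_{e\in S}\alpha_e\log\Big(1+\frac\zeta{\nu_e}\Big)-A\log\Big(1+\frac{\zeta D_\theta(a)}A\Big)\ge\zeta\Big(\frac U2-D_\theta(a)\Big)\ge\frac1{4\delta}.$$
Rescale so that $\Gamma=A$ again. There can be at most $4\delta A\log(NK)$ such steps.

*Finding a step.* Put $\omega=\delta/(N+1)$. Give every arc of the exchange graph the integer length $\lfloor w_e/\omega\rfloor+1$. Give each pair the value $1/\nu_e$ and each auxiliary arc the value zero. A simple cycle $Z$ has at most $N+1$ arcs, so its length $j$ satisfies
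$$w(Z)\le\omega j\le w(Z)+\delta\le2w(Z)\le2N.$$
For each $1\le j\le2N/\omega$, compute a closed walk of length $j$ with maximum value, if one exists. Dynamic programming over the first node, last node and length does this in polynomial time.

Suppose that one of these walks has value above $8(\omega j)^2$. Split it into simple cycles $Z_i$. Since $\sum_iw(Z_i)^2\le(\omega j)^2$, some $Z_i$ has value above $8w(Z_i)^2$. By (G1), its matching satisfies (9), and we make an improvement step.

Otherwise we stop. Every simple cycle $Z$ then has value at most $32w(Z)^2$, and (G2) gives
$$\sum_{e\in a\setminus\hat a}1/\nu_e\le32D_\theta(a)^2\qquad(a\in\mathcal M).$$

*Rounding.* For each $(a,S)$ of positive weight, take $\lfloor32\Lambda q(a,S)\rfloor$ copies, and add one single visit for each $e\in S$. Then $m_e\ge32\Lambda\nu_e$, which proves (8). The copies cost at most $32\Lambda A$. The added single visits cost at most
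$$2\beta\big(NK+4\delta A\log(NK)\big)=O(NK\log^2K),$$
because $\beta\delta A\le\beta NK+h=O(NK\log K)$. ■

### 4.2 Search-and-verify algorithm

Verification takes an estimate $\theta$ with $\delta=\Delta_\theta>0$ whose maximizer $\hat a$ is the resting matching.

**Algorithm 2** Verify$(\theta,L)$.

1. Concatenate the list of Lemma 3 with $\lambda=576\log K$, the list of Lemma 4 with $\Lambda=576L$, and $\lceil(48N/\delta)^2L\rceil$ copies of $(\hat a,\hat a)$.
2. Make these visits, and let $\theta'_e$ be the average of the readings of $e$.
3. If $\hat a$ maximizes $(\theta'-\theta/2)\cdot a$, return $\theta'$. Otherwise fail.

The complete policy, Search And VErify (SAVE), knows neither $T$ nor $\Delta$.

**Algorithm 3** SAVE$(b)$.

Epoch $\ell=0,1,2,\dots$ lasts $\tau_\ell=K^{2^\ell}$ slots and uses $L_\ell=64\log\tau_\ell$.

1. If the previous epoch returned an estimate $\theta$, call Verify$(\theta,L_\ell)$.
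2. If there is no such estimate, or if verification fails, call Search$(L_\ell)$.
3. Once an estimate is returned, keep its maximizer scheduled until the epoch ends.

A call that is unfinished at the end of an epoch is abandoned, and the active matching becomes the resting matching. Every returned estimate has a unique maximizer, which is already resting. Hence every call to Verify has a valid input.

### 4.3 Performance evaluation

Write
$$\Phi_b=NK+\frac{N^2\log N}b .$$

**Proposition 2** *Let $\tau\ge K$ and $L=64\log\tau$. Given any past and any valid input $\theta$, the following hold for Verify$(\theta,L)$ with probability at least $1-\tau^{-9}$.*

*(a) Any returned estimate is accurate.*

*(b) If $\theta$ is accurate, the call does not fail and lasts at most $(KL/\Delta)^{O(1)}$ slots. The sum of the gaps of its schedules is then*
$$O\Big(\frac{\Phi_bL}\Delta+\frac{N^2K\log^2K}{b\Delta}\Big). \tag{10}$$

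Part (a) holds even for an inaccurate input, so an early error does not persist. A union bound over matchings would add $N\log K$ to $L$ and enlarge the transient regret. The next lemma avoids this.

**Lemma 5** *Suppose that a fixed list reads every pair $m_e\ge1$ times and gives averages $\theta'_e$. With probability at least $1-e^{2-L}$, every $W\subseteq E$ satisfies*
$$\sum_{e\in W}|\theta'_e-\mu_e|\le\sum_{e\in W}\sqrt{\frac{\log K}{m_e}}+\sqrt{L\sum_{e\in W}\frac1{m_e}} .$$

**Proof:** The variables $Y_e=\max\{0,\sqrt{m_e}\,|\theta'_e-\mu_e|-\sqrt{\log K}\}$ are independent. Hoeffding's inequality gives $\mathbb P(Y_e^2>v)\le2K^{-2}e^{-2v}$ for $v\ge0$. Hence
$$\mathbb E e^{Y_e^2}=1+\int_0^\infty e^v\,\mathbb P(Y_e^2>v)\,dv\le1+2K^{-2}.$$
Since $|E|\le K^2$, we have $\mathbb E\exp(\sum_eY_e^2)\le e^2$. By Markov's inequality, $\sum_eY_e^2\le L$ with probability at least $1-e^{2-L}$. On this event, apply the Cauchy–Schwarz inequality to $\sum_{e\in W}Y_e/\sqrt{m_e}$. ■

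**Proof of Proposition 2:** Assume the event of Lemma 5, noting that $e^{2-L}\le\tau^{-9}$. Let $a\ne\hat a$.

For $W=a\setminus\hat a$, each of the two terms in Lemma 5 is at most $D_\theta(a)/24$, by (7) and (8). For $W=\hat a\setminus a$, each is at most $\delta/48$, because $\log K\le L$. Therefore
$$|(\theta'-\mu)\cdot(\hat a-a)|\le D_\theta(a)/8. \tag{11}$$

(a) If the test passes, then $\hat a$ maximizes $\theta'$ and $D_{\theta'}(a)\ge D_\theta(a)/2>0$. By (11),
$$|D_{\theta'}(a)-\mu\cdot(\hat a-a)|\le D_{\theta'}(a)/4.$$
Thus $\hat a=a^*$ and $\theta'$ is accurate.

(b) If $\theta$ is accurate, then (1) and (11) give
$$\theta'\cdot(\hat a-a)\ge\big(\tfrac23-\tfrac18\big)D_\theta(a)\ge D_\theta(a)/2,$$
so the test passes. Since $\delta\ge3\Delta/4$, the lists have size and construction time polynomial in $KL/\Delta$.

The resting matching is $a^*$, so computation and the visits $(\hat a,\hat a)$ cause no regret. By (1), the other visits cause at most $4/3$ times their cost. Lemmas 3 and 4 now give (10), because $h/\beta=O(\Phi_b)$, $h=O(NK\log K)$ and $\Delta\le2$. ■

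Combining the two propositions gives our main result.

**Theorem 1** *Let $1\le b\le N$. SAVE$(b)$ reads at most $b$ rewards and performs $O(b)$ operations in every slot. On every instance with $\Delta>0$, for all $T\ge1$ and $\eta\in(0,1]$,*
$$\mathcal R(T)\le C\Big(NK+\frac{N^2\log N}b\Big)\frac{\log T}\Delta+C_\eta\frac{N^2K^{1+\eta}}{b\Delta}\log^5\frac{4K}\Delta, \tag{12}$$
*where $C$ is an absolute constant. For $b=1$, the rewards within a slot may be arbitrarily dependent.*

**Proof:** The complexity bound holds by construction. Independence of channels was needed only for readings made in the same slot, so it is unnecessary when $b=1$.

Let $G_\ell$ be the event that the conclusions of Propositions 1 and 2 hold for the calls made in epoch $\ell$. Then $\mathbb P(G_\ell^c)\le2\tau_\ell^{-9}\le\tau_\ell^{-8}$. Put $\Omega_\ell=G_{\ell-2}\cap G_{\ell-1}\cap G_\ell$, omitting negative indices. Since $\tau_\ell=\tau_{\ell-1}^2$, we have $\mathbb P(\Omega_\ell^c)\le3\tau_\ell^{-2}$. The expected regret of all epochs $\ell$ on their events $\Omega_\ell^c$ is therefore at most $\sum_\ell3N/\tau_\ell\le6$.

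It remains to bound the regret of epoch $\ell$ on $\Omega_\ell$. On this event, any inherited estimate is accurate and verification does not fail. The epoch makes only one call, and it has no regret after that call returns.

*Search epochs.* Choose an absolute constant $C_0\ge1$ so large that $\tau\ge(4K/\Delta)^{C_0}$ implies that $\tau$ exceeds both duration bounds in Propositions 1 and 2. This is possible because $L=64\log\tau$ and $4K/\Delta\ge4$.

Suppose that $\ell\ge1$ and $\tau_{\ell-1}\ge(4K/\Delta)^{C_0}$. On $\Omega_\ell$, epoch $\ell-1$ starts with an accurate estimate or with none. Its only call returns in time, so epoch $\ell$ does not search.

Searches thus occur only when $L_\ell=O(\log(4K/\Delta))$. Since $L_\ell$ doubles in each epoch, Proposition 1(c) bounds their total regret by the second term of (12).

*Verification epochs.* An epoch that starts by slot $T$ has $\tau_\ell\le\max\{K,T^2\}$. Hence $\sum_\ell L_\ell=O(\log T+\log K)$ over these epochs.

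When $2^\ell\ge N\log K$, we have $L_\ell\ge N\log^2K$, and the first term of (10) dominates the second. There are $O(\log K)$ other epochs. The total regret of verification is therefore
$$O\Big(\frac{\Phi_b\log T}\Delta+\frac{N^2K\log^3K}{b\Delta}\Big).$$
Adding the three contributions proves (12). ■

## V Lower Bounds

We now consider arbitrary $b$-policies, allowing randomization and unlimited computation. All instances in this section have independent Bernoulli rewards. A policy is *consistent* if $\mathcal R(T)=o(T^p)$ for every $p>0$ on every such instance with a unique optimal matching.

**Theorem 2** *Let $0<\Delta\le1/8$, and consider any $b$-policy.*

*(a) If it is consistent, there is an instance with minimum gap $\Delta$ on which*
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\log T}\ge\frac1{288\Delta}\Big(NK+\frac{N^2\log N}b\Big).$$

*(b) If $T\le NK/(3072\,b\Delta^2)$, there is an instance with minimum gap in $[\Delta,2\Delta]$ on which $\mathcal R(T)\ge N\Delta T/8$.*

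The $NK$ term is the usual cost of testing every pair, as in [4, 22]. The term $N^2\log N/b$ arises from many overlapping near-optimal cycles, of which only $b$ pairs can be read at a time.

Let $m_e(T)$ count the readings of $e$ by slot $T$, and let $\mathrm{kl}$ denote the Bernoulli relative entropy. By the chain rule, the relative entropy between the histories under $\mu$ and $\mu'$ is $\sum_e\mathbb E_\mu[m_e(T)]\,\mathrm{kl}(\mu_e,\mu'_e)$. If the two instances have different unique optima, every consistent policy satisfies
$$\liminf_{T\to\infty}\frac1{\log T}\sum_e\mathbb E_\mu[m_e(T)]\,\mathrm{kl}(\mu_e,\mu'_e)\ge1. \tag{13}$$
To see this, let $H$ be the event that $a^*$ is scheduled in at most $T/2$ slots. Consistency gives $\mathbb P_\mu(H)+\mathbb P_{\mu'}(H^c)=o(T^{p-1})$ for every $p>0$. The Bretagnolle–Huber inequality [23, Theorem 14.2] bounds this sum below by $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the relative entropy above.

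We also use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le6(p-q)^2$ for $q\in[1/4,3/4]$.

**Proof of Theorem 2(a):** We construct two instances.

*First instance.* Let $\mu_{i,i}=1/2$. For $k\ne i$, let $\mu_{i,k}=1/2-\Delta/2$ if $k\le N$, and $\mu_{i,k}=1/2-\Delta$ if $k>N$. The identity matching is optimal, and the minimum gap is $\Delta$.

Each off-diagonal pair $e$ lies in exactly one matching of gap $\Delta$. Raising $\mu_e$ by $2\Delta$ makes that matching uniquely optimal. By (13), $\liminf\mathbb E m_e(T)/\log T\ge1/(24\Delta^2)$. Each use of an off-diagonal pair adds at least $\Delta/2$ to the regret, so
$$\liminf\frac{\mathcal R(T)}{\log T}\ge\frac{N(K-1)}{48\Delta}\ge\frac{NK}{96\Delta}. \tag{14}$$

*Second instance.* Let $N\ge2$. Put $\mu_{i,k}=1/2$ for $i\le k\le N$, put $\mu_{N,1}=1/2-\Delta$, and give all other pairs mean $1/4$. The identity is again optimal.

Each increasing path $P$ from $1$ to $N$, closed by the pair $(N,1)$, defines a matching $a^P$ of gap $\Delta$ in which the remaining users keep their own channels. Every other non-optimal matching uses a pair of mean $1/4$ and has gap at least $1/4$.

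Let $E^+=\{(i,k):i<k\le N\}$. A slot that reads a pair of $E^+$ has gap at least $\Delta$, so
$$\mathcal R(T)\ge\frac\Delta b\sum_{e\in E^+}\mathbb E m_e(T). \tag{15}$$
We may assume that the lower limit of $\mathcal R(T)/\log T$ is finite. Choose a subsequence attaining it along which $\mathbb E m_e(T)/\log T$ converges for every $e\in E^+$. Let $n_e$ be any number strictly above this limit.

Fix $P$ and put $V=\sum_{e\in P}1/n_e$. Raise each $\mu_e$, $e\in P$, by $2\Delta/(Vn_e)$. These increments are positive and sum to $2\Delta\le1/4$, so $a^P$ becomes uniquely optimal. By (13),
$$1\le6\sum_{e\in P}n_e\Big(\frac{2\Delta}{Vn_e}\Big)^2=\frac{24\Delta^2}V .$$

Give $e\in E^+$ the length $1/n_e$. Let $d_i$ be the greatest length of an increasing path from $1$ to $i$, with $d_1=0$. We have shown that $d_N\le24\Delta^2$, and by definition $d_k-d_i\ge1/n_{i,k}$ for $i<k$. For each $1\le j<N$,
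$$\sum_{i=1}^{N-j}\frac1{n_{i,i+j}}\le\sum_{i=1}^{N-j}(d_{i+j}-d_i)\le24j\Delta^2 .$$
The Cauchy–Schwarz inequality now gives
$$\sum_{e\in E^+}n_e\ge\sum_{j\le N/2}\frac{(N-j)^2}{24j\Delta^2}\ge\frac{N^2\log N}{192\Delta^2}.$$
Let each $n_e$ decrease to its limit and use (15). We obtain
$$\liminf\frac{\mathcal R(T)}{\log T}\ge\frac{N^2\log N}{192\,b\Delta}. \tag{16}$$
The larger of (14) and (16) is at least $\Phi_b/(288\Delta)$. For $N=1$, (14) alone suffices. ■

**Proof of Theorem 2(b):** For $\pi\in\mathcal M$, let $\mathbb P_\pi$ refer to the instance with mean $1/2+\Delta$ on $\pi$ and $1/2$ elsewhere. The gap of $a$ is $\Delta|\pi\setminus a|$, so the minimum gap is $\Delta$ or $2\Delta$. Fix $t\le T$, and let $s=\lfloor1/(48\Delta^2)\rfloor\ge1/(96\Delta^2)$.

For a user $i$ and a channel $k\ne\pi_i$, obtain $\pi'$ by moving $i$ to $k$ and moving the holder of $k$, if any, to $\pi_i$. The map $(\pi,i,k)\mapsto(\pi',i,\pi_i)$ is an involution. Define
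$$f(\pi,i,k)=\mathbb P_\pi\big(x_i(t)\ne\pi_i\big)+\frac1s\sum_{e\in\pi'\setminus\pi}\mathbb E_\pi m_e(T).$$

Expose the readings one at a time. Stop when some pair of $\pi\triangle\pi'$ has been read $s$ times or when $x(t)$ has been chosen, whichever comes first. At most four pairs distinguish the two instances, so the stopped histories have relative entropy at most $24s\Delta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $H$ be the event that a pair of $\pi\setminus\pi'$ causes the stop, or that slot $t$ is reached with $x_i(t)=\pi_i$. Markov's inequality gives
$$\tfrac12\le\mathbb P_\pi(H^c)+\mathbb P_{\pi'}(H)\le f(\pi,i,k)+f(\pi',i,\pi_i).$$
The average of $f$ over all triples is thus at least $1/4$.

For fixed $\pi$, a pair belongs to $\pi'\setminus\pi$ for at most two choices of $(i,k)$. The second term of $f$ therefore averages at most
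$$\frac{2bT}{sN(K-1)}\le\frac{384\,bT\Delta^2}{NK}\le\frac18 .$$
Hence $\mathbb P_\pi(x_i(t)\ne\pi_i)$ averages at least $1/8$ over $\pi$ and $i$. Summing over users and slots shows that some $\pi$ has regret at least $N\Delta T/8$. ■

At a horizon of order $NK/(b\Delta^2)$, part (b) gives regret $\Omega(N^2K/(b\Delta))$. At that horizon, (12) is tight up to $K^\eta$ and logarithmic factors. Part (a) and Theorem 1 together determine the long-run tradeoff.

**Corollary 1** *Let $0<\Delta\le1/8$. Among consistent $b$-policies, the best worst-case coefficient of $\log T$ over instances with minimum gap $\Delta$ is*
$$\Theta\Big(\frac1\Delta\Big(NK+\frac{N^2\log N}b\Big)\Big),$$
*and a policy of complexity $O(b)$ attains this order. In particular, the unconstrained order $NK/\Delta$ requires, and is achieved with, $\Theta(1+(N/K)\log N)$ operations per slot.*

## VI Conclusion

We have shown that logarithmic regret in multi-user spectrum access needs only constant computation per slot, with a coefficient within $O(\log N)$ of the unconstrained worst-case optimum. The optimal order needs $\Theta(\log N)$ operations when $K=\Theta(N)$, and only a constant number when $K\ge N\log N$. Our constants are large, and we have not evaluated the policy by simulation. The factor $K^\eta$ in the transient term comes only from the flow solver. Extending the tradeoff to several optimal matchings and to non-bipartite interference graphs is left for future work.
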